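\documentclass{article}
\usepackage[english]{babel}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PE}{\mathrm{PE}(a,b,\Delta T)}
\newcommand{\tth}{\tilde\theta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE \bf The Worst-Case Trade-off Between Performance and Learning in Gradient Laws, and Its Removal with Discrete-Time High-Order Tuners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider noise-free identification of $n\ge2$ parameters from exogenous regressors whose normalized Gramian over every window of $\Delta T$ samples lies between $aI$ and $bI$, where $1\le b\le\Delta T$. Suppose that the cumulative squared normalized prediction error may be at most $P\ge1$ times the initial squared parameter error. We show that the best worst-case learning time among all gradient laws with a nonnegative scalar gain, however that gain is adapted, is of order $\frac{b\Lambda}{a}\max\{1,\frac{b\Lambda}{P}\}$ windows, where $\Lambda=1+\log\min\{n,\Delta T/b\}$. High-order tuners escape this trade-off. For $3\le q\le n-3$, a tuner that stores $q$ linear combinations of regressors attains $P=1$ together with a learning time of order $\min\{b,\Delta T/q\}/a$, and both are optimal for such tuners. Two linear second-order tuners, of Nesterov and heavy ball type, already beat every gradient law by factors of order $\Delta T$ (for $P=2$ and $b=\Delta T$) and $\Lambda$ (for unconstrained $P$), respectively. The lower bounds assume that $b/a$ and $\Delta T/(n\max\{1,a\})$ exceed an absolute constant.
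\end{abstract}

\section{Introduction}
\label{sec:intro}

An adaptive system is judged by two errors \cite{Narendra,Goodwin}. The prediction error measures how well it performs while it adapts, and the parameter error measures how much it has learned. A designer wants both to become small quickly, and the standard gradient law offers one scalar gain with which to achieve this. This paper shows that no way of choosing that gain is enough in the worst case, and that a tuner of higher order is.

High-order tuners were introduced by Morse \cite{Morse}. Discrete-time versions built on the Heavy Ball (HB) method \cite{Polyak} and on Nesterov's acceleration (NA) \cite{Nesterov} remain stable for arbitrary regressors \cite{Gaudio,Cui}. Cui and Annaswamy \cite{Cui} proved that both converge exponentially under persistent excitation, and argued from simulations that they improve on normalized gradient descent in performance and in learning at once. Later work has added a time-varying gain matrix \cite{CuiTV} and treated momentum with stochastic data \cite{Jin}. The rates proved in \cite{Cui}, however, are of no better order than those of a gradient law with a constant gain. To our knowledge, it has remained open whether the added states achieve anything under persistent excitation that a well-chosen gain could not.

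Rates for the gradient law have a separate history. Classical estimates \cite{Sondhi,Weiss} already indicate that a large gain can slow learning. For the continuous-time gradient flow with excitation bounds $a$ and $b$, Chitour, Mason and Prandi \cite{Chitour} place the worst decay rate per window between constant multiples of $a/(1+nb^2)$ and $a/(1+b^2)$, which leaves the role of the dimension $n$ undetermined. For periodic regressors the gradient law is a relaxed Kaczmarz method. There the norm of triangular truncation \cite{Kwapien} yields bounds that are logarithmic in $n$ \cite{OswaldZhou}, and Oswald \cite{Oswald} showed that a logarithmic loss does occur for successive over-relaxation. These results concern a gain that is fixed in advance. They do not exclude a law that, for instance, uses a large gain when the error is large and a small one otherwise.

In this paper, we determine up to absolute constants what gradient laws and high-order tuners can guarantee. The data are noise-free and the regressors are exogenous, as in \cite{Cui}, and the lower bounds hold under Assumption \ref{as:main} below. The main contribution is the trade-off curve between performance and learning for the whole family of gradient laws with nonnegative scalar gain. It applies to every causal rule for the gain, even one with unlimited memory that knows the true parameter, and its dependence on $n$ is sharp. We then give two linear second-order tuners that lie beyond this curve. Finally, we find the optimal learning time of tuners of each order $3\le q\le n-3$ and show that it costs nothing in performance. For example, when only a lower excitation bound $a=\epsilon^2\Delta T$ is imposed, a gradient law with near-optimal performance needs on the order of $\Delta T/\epsilon^2$ windows to learn, while a tuner of order $q$ needs $1/(q\epsilon^2)$.

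The main challenge is that the gain can react to any regressors designed against it. If the law ignores small errors, the regressors must eventually excite the direction of the parameter error, and the law can then respond. We use the one restriction shared by all gradient laws: the estimate does not move when the prediction error is zero. Regressors with slowly increasing errors force the law either to lose performance or to move along a sequence of orthogonal directions. Once it moves, regressors with zero error can supply the required excitation. Their weights are those of the Hilbert matrix, as in the classical proof that the Menshov--Rademacher inequality is sharp \cite{Kashin}, and this produces the logarithm.

Section \ref{sec:problem} states the problem. Section \ref{sec:gradient} derives the trade-off for gradient laws. Section \ref{sec:second} treats second-order tuners, and Section \ref{sec:order} treats tuners of order $q$. Section \ref{sec:compare} compares the rates, and Section \ref{sec:conclusion} concludes.

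\section{Problem Statement}
\label{sec:problem}

We consider a plant in the regression form
\begin{equation}
  y_k=\phi_k^\top\theta^*,\qquad k\ge0,
\end{equation}
where $\theta^*\in\R^n$ is constant and unknown. This includes the nonlinear plants of \cite{Cui}. We regard $\phi_k$ as exogenous and impose no shift structure on it. For an estimate $\theta_k$, let $\tth_k=\theta_k-\theta^*$. With $L_k(\theta)=\frac12(\phi_k^\top\theta-y_k)^2$ and $\N_k=1+\|\phi_k\|^2$, define the normalized regressor and prediction error by
\begin{equation}
  \psi_k=\frac{\phi_k}{\sqrt{\N_k}},\qquad e_k=\psi_k^\top\tth_k,\qquad\text{so that}\qquad \frac{\nabla L_k(\theta_k)}{\N_k}=\psi_ke_k .
\end{equation}
The map $\phi_k\mapsto\psi_k$ is a bijection from $\R^n$ onto the open unit ball, so we may prescribe $\psi_k$ directly.

\begin{definition}
Let $0<a\le b$ and $1\le b\le\Delta T$. A regressor sequence belongs to $\PE$ if
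\begin{equation}
  aI\preceq\sum_{i=k}^{k+\Delta T-1}\psi_i\psi_i^\top\preceq bI\qquad\text{for all }k\ge0 .
  \label{eq:pe}
\end{equation}
\end{definition}

For $b=\Delta T$ the upper bound is automatic. The hypothesis of \cite{Cui} is that the average of $|\phi_i^\top w|$ over each window is at least some $\epsilon_0$ for every unit vector $w$. For bounded regressors, it implies \eqref{eq:pe} with $a=\epsilon^2\Delta T$, $b=\Delta T$ and $\epsilon=\epsilon_0/\sup_k\sqrt{\N_k}$, by the Cauchy--Schwarz inequality.

\begin{definition}
The \emph{performance index} and the \emph{learning time} of an algorithm are the infima of the numbers $P$ and $\tau$, respectively, such that
\begin{equation}
  \sum_{k=0}^\infty e_k^2\le P\|\tth_0\|^2,\qquad\qquad \|\tth_k\|^2\le\tfrac12\|\tth_0\|^2\quad\text{for all }k\ge\tau\Delta T,
\end{equation}
for all $\theta_0$, all $\theta^*$ and all regressors in $\PE$.
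\end{definition}

\begin{definition}
A \emph{gradient law} is an update
\begin{equation}
  \theta_{k+1}=\theta_k-\alpha_k\frac{\nabla L_k(\theta_k)}{\N_k},\qquad \alpha_k\ge0,
  \label{eq:gd}
\end{equation}
in which $\alpha_k$ is any function of $k,\theta_0,\theta^*,\phi_0,\dots,\phi_k$.
\end{definition}

This covers constant gains, gain schedules, line searches, dead zones, other normalizations and variable step-size rules. The gain need not be bounded.

\begin{definition}
\label{def:order}
A \emph{tuner of order $q$} stores $q$ vectors, all zero at $k=0$. If $S_k$ denotes their span at time $k$, then
\begin{equation}
  S_{k+1}\subseteq S_k+\spn\{\phi_k\},\qquad \theta_k\in\theta_0+S_k .
\end{equation}
The coefficients that form the stored vectors and the estimate at time $k+1$ may be any functions of $\theta_0$ and the data up to time $k$.
\end{definition}

The HB and NA algorithms of \cite{Cui} have order two. All lower bounds in this paper use the following assumption, and no upper bound does.

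\begin{assumption}
\label{as:main}
$n\ge2$, $b\ge C_0a$ and $\Delta T\ge C_0\,n\max\{1,a\}$, where $C_0=10^6$.
\end{assumption}

By rank and trace, $\PE$ is empty unless $\Delta T\ge n\max\{1,a\}$. The assumption thus asks for a constant factor of slack, which we have not tried to optimize. Under it, every algorithm has performance index at least $1$. To see this, take an orthogonal basis of vectors of length $\rho$ close to $1$, the first parallel to $\tth_0$. In every period of $\Delta T$ samples, repeat each of them $\lceil a/\rho^2\rceil$ times and fill the rest with zeros. This sequence satisfies \eqref{eq:pe} and has $e_0^2=\rho^2\|\tth_0\|^2$.

\section{Main Result 1: The Trade-off for Gradient Laws}
\label{sec:gradient}

A gradient law that performs well must react to small errors. In doing so, it lets the regressors steer $\tth_k$ while $\|\tth_k\|$ barely decreases. To quantify this, fix $1\le P<\infty$ and let
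\begin{equation}
  \Lambda=1+\log\min\Big\{n,\frac{\Delta T}{b}\Big\},\qquad
  \tau_G(P)=\frac{b\Lambda}{a}\max\Big\{1,\frac{b\Lambda}{P}\Big\}.
\end{equation}
We also define
\begin{equation*}
  \ell=\Big\lfloor\frac{\Delta T}{2}\Big\rfloor,\qquad m=\min\Big\{n-1,\Big\lfloor\frac{\Delta T}{b}\Big\rfloor\Big\},\qquad \omega=\frac{b}{200},\qquad r=\sqrt{\frac{14a}{\omega}},
\end{equation*}
and
\begin{equation}
  \mu=\min\{\mu_1,\mu_2\},\qquad \mu_1=\frac{48r^2}{\Lambda},\qquad \mu_2=\frac{2048Pr^2}{\omega\Lambda^2}.
\end{equation}
Thus $\mu_1$ and $\mu_2$ are absolute multiples of $a/(b\Lambda)$ and $aP/(b\Lambda)^2$. Assumption \ref{as:main} gives $r\le1/16$ and $\mu_1\le1/5$.

\begin{theorem}
\label{theo:1}
Let Assumption \ref{as:main} hold.

(i) For every gradient law and every $\theta_0\ne\theta^*$, there are regressors in $\PE$ such that, for all integers $j\ge0$,
\begin{equation}
  \|\tth_{j\ell}\|^2\ge(1-\mu_1)^j\|\tth_0\|^2
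  \qquad\text{and}\qquad
  \|\tth_{j\ell}\|^2\ge(1-\mu)^j\|\tth_0\|^2-\frac{1}{4P}\sum_{k<j\ell}e_k^2 .
  \label{eq:lower}
\end{equation}

(ii) There is an absolute constant $c>0$ such that every gradient law has learning time at least $c\,b\Lambda/a$, and every gradient law with performance index at most $P$ has learning time at least $c\,\tau_G(P)$.

(iii) The constant gain $\alpha=1/\min\{P,b\Lambda\}$ has performance index at most $P$, and on $\PE$ it gives
$\|\tth_k\|^2\le\big(1-\frac{1}{25\tau_G(P)}\big)^{\lfloor k/\Delta T\rfloor}\|\tth_0\|^2$.
\end{theorem}

Parts (ii) and (iii) identify $\tau_G$ as the trade-off curve. They also show that adapting the gain improves the curve by no more than a constant factor.

\begin{proof}
Fix a subspace $U$ of dimension $m+1$ that contains $\tth_0$. We construct the regressors in cycles of $\ell$ samples. Each $\psi_k$ is computed from the errors up to time $k$, so the construction and the gain rule together define one sequence. Each $\psi_k$ lies in $U$ or in $U^\perp$, and hence $\tth_k\in U$ for all $k$.

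\textbf{Step 1: One cycle.}
Let $x$ be the current parameter error divided by the norm of the error at the start of the cycle, and let $z$ be the initial value of $x$. Complete $z$ to an orthonormal basis $z,p_1,\dots,p_m$ of $U$, and write
\begin{equation*}
  x=\xi z-d,\qquad d=\sum_{i=1}^md_ip_i .
\end{equation*}
Initially $\xi=1$ and $d=0$. Define
\begin{equation}
  w_j=\sum_{i=1}^m\frac{p_i}{j-i+\frac12},\quad 1\le j\le m,\qquad\text{so that}\qquad \sum_{j=1}^mw_jw_j^\top\preceq\pi^2I .
  \label{eq:hilbert}
\end{equation}
This is Hilbert's inequality. It holds because the numbers $1/(k+\frac12)$, $k\in\mathbb Z$, are the Fourier coefficients of the function $\mathrm i\pi\exp(-\mathrm it/2)$ on $(0,2\pi)$, whose modulus is $\pi$.

Let $B=2\lceil6\omega\rceil$, $\rho^2=\omega/B\le1/12$, $t_*=mB/2$ and $\sigma_*=128Pr/(\omega\Lambda\sqrt m)$. For $0\le t\le mB$, define $\sigma_t$ by
\begin{equation*}
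  \frac1{\sigma_t}=\max\Big\{\frac{\sqrt m}{3r},\ \frac{1-t/t_*}{\sigma_*}\Big\}.
\end{equation*}
Then $\sigma_t$ is nondecreasing, and $\sigma_t\le3r/\sqrt m$ with equality for $t\ge t_*$. Since $1/\sigma_{t-1}-1/\sigma_t\le1/(t_*\sigma_*)$, we have $\sigma_t-\sigma_{t-1}\le\sigma_t^2/(t_*\sigma_*)$. Together with $\sigma_0\le\sigma_*$, this gives
\begin{equation}
  \sigma_t\le\sigma_*+\frac{1}{t_*\sigma_*}\sum_{i=1}^t\sigma_i^2 .
  \label{eq:slope}
\end{equation}

The cycle opens with an orthogonal basis of $U^\perp$, each vector having squared length $a/\lceil2a\rceil$ and being repeated $\lceil2a\rceil$ times. From then on, to \emph{present} a vector $v$ means to set $\psi_k=\rho v$. We present each of $p_1,\dots,p_m$ exactly $B$ times. All errors so far are zero, so $x=z$.

Stages $j=1,\dots,m$ follow. In stage $j$ we present $B$ \emph{pushes} and then $B$ copies of a \emph{witness}. The pushes are numbered $t=1,2,\dots$ through the whole cycle, and both kinds of vector are computed from the current $x$:
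\begin{equation*}
  \text{push: }\ p_j+\frac{\sigma_t+d_j}{\xi}\,z,\qquad\qquad
  \text{witness: }\ w_j+\zeta_jz,\quad \zeta_j=\frac{w_j^\top d}{\xi}.
\end{equation*}
A witness is orthogonal to $x$ and causes no update. A push $v$ has $v^\top x=\sigma_t$, so \eqref{eq:gd} replaces $x$ by $x-c_tv$ for some $c_t\ge0$. This adds $c_t$ to $d_j$ and leaves the other $d_i$ unchanged. Since $\|v\|\ge1$, it lowers $\|x\|^2$ by
\begin{equation}
  2c_t\sigma_t-c_t^2\|v\|^2\le\min\{2c_t\sigma_t,\ \sigma_t^2\}.
  \label{eq:push}
\end{equation}

Let $X$ be the sum of $(\psi_k^\top z)^2$ over the cycle so far. After every push, we test the following cases in order. As soon as one holds, we present $B$ copies of a closing vector $u$ and fill the rest of the cycle with zeros.

\textbf{Case 1}: $\|d\|\ge r\|x\|$. Let $u$ be a unit vector in $\spn\{x,z\}$ orthogonal to $x$. (Step 2 shows that $x\ne0$.) Then $x$ does not change, and $|u^\top z|=\|d\|/\|x\|\ge r$.

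\textbf{Case 2}: $\|x\|\ge2$. Let $u=(z+p_1)/\sqrt2$. Since Case 1 fails, the lines spanned by $x$ and $u$ make an angle of at least $\pi/4-\arcsin r\ge\pi/6$. Updates along $u$ therefore leave $\|x\|\ge1$.

\textbf{Case 3}: $X+\omega\zeta_j^2\ge\omega r^2$. Let $u$ be the current witness. Then $x$ does not change.

Whenever Case 1 fails we have $\xi\ne0$, so all vectors are well defined. Every push is computed from a state with $|\xi|<2$ and $d_j\ge0$, and so adds at least $\rho^2\sigma_t^2/4$ to $X$. If all $mB$ pushes are made, then $X\ge\rho^2t_*\cdot9r^2/(4m)=9\omega r^2/8$. Hence one of the cases always occurs. In each of them, since $B\rho^2=\omega$,
\begin{equation}
  X\ge\omega r^2\qquad\text{at the end of the cycle.}
  \label{eq:X}
\end{equation}

\textbf{Step 2: Decrease of the parameter error.}
Consider a push of stage $J$ after which none of the cases holds. At that moment $\|d\|<2r$ and $d_i=0$ for $i>J$. For $j\le J$, put
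\begin{equation*}
  \eta_j=\sum_{i\le j}\frac{d_i}{j-i+\frac12}.
\end{equation*}
The coordinate $d_i$ changes only in stage $i$. Therefore $\eta_j=\xi\zeta_j$, where the right side is evaluated at the end of stage $j$ if $j<J$, and at the present moment if $j=J$. The failure of Cases 2 and 3 up to now gives $\sum_{j\le J}\eta_j^2<4r^2$.

Let $h_s=\sum_{i=1}^s1/(i-\frac12)$. Then $\sum_{j\le J}\eta_j=\sum_{i\le J}h_{J-i+1}d_i$. By convexity, $0\le h_m-h_s\le\log(m/s)$ for $1\le s\le m$, and $\sum_{s=1}^m\log^2(m/s)\le\int_0^m\log^2(m/s)\,ds=2m$. The Cauchy--Schwarz inequality yields
\begin{equation*}
  h_m\sum_id_i=\sum_{j\le J}\eta_j+\sum_{i\le J}(h_m-h_{J-i+1})d_i\le2r\sqrt m+2r\sqrt{2m}\le5r\sqrt m .
\end{equation*}
Moreover $h_m\ge2+\log\frac{2m+1}{3}\ge1+\log(m+1)\ge\Lambda$. Hence, just before any push,
\begin{equation}
  \sum_id_i\le\frac{5r\sqrt m}{\Lambda}.
  \label{eq:travel}
\end{equation}

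Now use the first bound of \eqref{eq:push} for pushes $1,\dots,t-1$ and the second for push $t$. The sum $c_1+\dots+c_{t-1}$ is the left side of \eqref{eq:travel}. Also $\sigma_t\le3r/\sqrt m\le6r\sqrt m/\Lambda$, because $\Lambda\le2m$. Thus, after push $t$,
\begin{equation}
  1-\|x\|^2\le2\sigma_t\frac{5r\sqrt m}{\Lambda}+\sigma_t^2\le\frac{16r\sqrt m}{\Lambda}\,\sigma_t\le\mu_1 .
  \label{eq:loss1}
\end{equation}
Substituting \eqref{eq:slope}, $\rho^2t_*=m\omega/2$ and the value of $\sigma_*$ into the third expression, we also obtain
\begin{equation}
  1-\|x\|^2\le\mu_2+\frac1{4P}\sum_{i=1}^t(\rho\sigma_i)^2 .
  \label{eq:loss2}
\end{equation}
Both bounds persist to the end of the cycle, since the closing vector either leaves $x$ unchanged or leaves $\|x\|\ge1$. The number $\rho\sigma_i$ is the prediction error of push $i$ divided by the initial error norm of the cycle. For the cycle that starts at time $j\ell$, we conclude that $\|\tth_{(j+1)\ell}\|^2\ge(1-\mu_1)\|\tth_{j\ell}\|^2>0$ and
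\begin{equation*}
  \|\tth_{(j+1)\ell}\|^2\ge(1-\mu)\|\tth_{j\ell}\|^2-\frac1{4P}\sum_{k=j\ell}^{(j+1)\ell-1}e_k^2 .
\end{equation*}
Iterating gives \eqref{eq:lower}.

\textbf{Step 3: Persistent excitation.}
By \eqref{eq:loss1}, $|\xi|>1/2$ whenever Case 1 fails. The $z$-component of a push is therefore at most $2(3r+2r)<1$ in absolute value, and $|\zeta_j|\le\pi\|d\|/|\xi|\le4\pi r<1$ for every witness. Every presented vector has squared norm at most $\pi^2+1<12$, so $\|\psi_k\|<1$. The number of nonzero samples in a cycle is at most
\begin{equation*}
  4mB+n\lceil2a\rceil\le0.24\,\Delta T+11n\max\{1,a\}\le\ell .
\end{equation*}

Let $G$ be the sum of $\psi_k\psi_k^\top$ over the cycle. It leaves $U$ invariant and equals $aI$ on $U^\perp$. Let $A$ be the matrix whose rows are the regressors $\psi_k^\top$ of all pushes, witnesses and closing vectors. For $v=\nu z+p$ with $p\in\spn\{p_1,\dots,p_m\}$, we have
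\begin{equation*}
  v^\top Gv=\omega\|p\|^2+\|Av\|^2,\qquad \|Ap\|^2\le(1+\pi^2+1)\omega\|p\|^2\le12\omega\|p\|^2,
\end{equation*}
where we used \eqref{eq:hilbert}. Furthermore $\|Az\|^2=X\le3\omega$. Indeed, $X<\omega r^2$ before the last push, that push adds at most $\rho^2$, and the closing vectors add at most $\omega$. It follows that
\begin{equation*}
  v^\top Gv\le25\omega\|p\|^2+6\omega\nu^2\le\frac b3\|v\|^2 .
\end{equation*}
In the other direction, \eqref{eq:X} gives
\begin{equation*}
  \omega r^2\nu^2\le\|\nu Az\|^2\le\big(\|Av\|+\sqrt{12\omega}\,\|p\|\big)^2\le13\,v^\top Gv .
\end{equation*}
Adding $\omega r^2\|p\|^2\le v^\top Gv$ and recalling that $\omega r^2=14a$, we find $aI\preceq G\preceq\frac b3I$. Any $\Delta T$ consecutive samples contain a whole cycle and meet at most three cycles. Hence \eqref{eq:pe} holds, and (i) follows.

\textbf{Step 4: Learning time.}
Suppose that the performance index is at most $P$, and take $j=\lfloor1/(5\mu)\rfloor\ge1/(10\mu)$. The second bound in \eqref{eq:lower} gives $\|\tth_{j\ell}\|^2\ge(\frac45-\frac14)\|\tth_0\|^2>\frac12\|\tth_0\|^2$. Since $\ell\ge\Delta T/3$, the learning time is at least $1/(30\mu)$. Without a bound on performance, the first bound in \eqref{eq:lower} gives $1/(30\mu_1)$ in the same way. This proves (ii).

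\textbf{Step 5: Constant gain.}
This step is the triangular truncation argument of \cite{Oswald,OswaldZhou}, with the samples grouped by trace. Since $\alpha\le1$, we have $\|\tth_{i+1}\|^2\le\|\tth_i\|^2-\alpha e_i^2$, so the performance index is at most $1/\alpha\le P$.

On a window that starts at time $k$, let $\Psi$ have rows $\psi_i^\top$, let $e$ be the vector of errors, and let $K$ be the strictly lower triangular part of $\Psi\Psi^\top$. Then $\Psi\tth_k=(I+\alpha K)e$. With $M=\min\{n,\Delta T/b\}$, we have $\sum_i\|\psi_i\|^2\le Mb$ on the window. Split it into consecutive groups, closing a group when its sum of $\|\psi_i\|^2$ reaches $b$. There are at most $M+1$ groups, each with sum at most $2b$.

The entries of $K$ within one group form a block of Frobenius norm at most $2b$. Number the groups from zero, and classify each remaining entry by the highest binary digit in which its two group numbers differ. Each class consists of submatrices of $\Psi\Psi^\top$ with disjoint rows and disjoint columns, and so has norm at most $b$. Therefore $\|K\|\le b(2+\lceil\log_2(M+1)\rceil)\le4b\Lambda$. Since $\alpha b\Lambda\ge1$,
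\begin{equation*}
  \|\tth_k\|^2-\|\tth_{k+\Delta T}\|^2\ge\alpha\|e\|^2\ge\frac{\alpha a\|\tth_k\|^2}{(1+4\alpha b\Lambda)^2}\ge\frac{\|\tth_k\|^2}{25\tau_G(P)},
\end{equation*}
which proves (iii).
\end{proof}

\begin{remark}
The proof leaves the law no good response. If it moves, the witnesses complete the excitation by the time it has traveled the distance in \eqref{eq:travel}. If it waits until $\sigma_t$ is large before moving, it pays for the wait in prediction error, by \eqref{eq:slope}. The bounds \eqref{eq:lower} also hold along every realization of a randomized gain, provided that the regressors may depend on past estimates.
\end{remark}

\section{Main Result 2: Acceleration with Second-Order Tuners}
\label{sec:second}

A witness carries information about $\theta^*$, but a gradient law cannot use it. One further state removes this obstacle. The NA algorithm of \cite{Gaudio,Cui} takes a gradient step of size $\gamma\beta$ in $\theta$ and a longer one, of size $\gamma$, in an auxiliary state $\vartheta$. We make the step in $\theta$ the longer of the two, use one gradient for both, and average afterwards:
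\begin{equation}
\begin{split}
  \bar\theta_k&=\theta_k-\frac{\nabla L_k(\theta_k)}{\N_k},\qquad
  \vartheta_{k+1}=\vartheta_k-\frac12\frac{\nabla L_k(\theta_k)}{\N_k},\\
  \theta_{k+1}&=\bar\theta_k-\beta(\bar\theta_k-\vartheta_{k+1}).
\end{split}
\label{eq:na}
\end{equation}
We call this the modified NA algorithm. It places a leaky integrator in parallel with a pure one, and its stability rests on the same passivity as Landau's integral plus proportional adaptation \cite{Landau}. Our second tuner is the HB algorithm of \cite{Cui}, unchanged in form:
\begin{equation}
  \theta_{k+1}=\theta_k-\beta(\theta_k-\vartheta_k),\qquad
  \vartheta_{k+1}=\vartheta_k-\gamma\frac{\nabla L_k(\theta_{k+1})}{\N_k}.
  \label{eq:hb}
\end{equation}
Both algorithms start from $\vartheta_0=\theta_0$, and the hyperparameters are
\begin{equation}
  \beta=\frac1{\Delta T},\qquad \gamma=\frac1{8b}.
  \label{eq:hyper}
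\end{equation}

\begin{theorem}
\label{theo:2}
(i) For arbitrary regressors, \eqref{eq:na} gives $\|\tth_k\|^2\le2\|\tth_0\|^2$ and $\sum_ke_k^2\le2\|\tth_0\|^2$. On $\PE$ it gives
\begin{equation*}
  \|\tth_k\|^2\le2\Big(1+\frac{a}{44\Delta T}\Big)^{-\lfloor k/\Delta T\rfloor}\|\tth_0\|^2 .
\end{equation*}
(ii) On $\PE$, \eqref{eq:hb} gives
\begin{equation*}
  \|\tth_k\|^2\le\frac43\Big(1-\frac{a}{30b}\Big)^{\lfloor k/\Delta T\rfloor}\|\tth_0\|^2 .
\end{equation*}
\end{theorem}

Let Assumption \ref{as:main} hold. For $b=\Delta T$, the learning time in (i) is shorter, by a factor of order $\Delta T$, than that of every gradient law with performance index at most $2$. The learning time in (ii) is shorter, by a factor of order $\Lambda$, than that of every gradient law, whatever its performance.

\begin{proof}
In both parts, let $x_k=\vartheta_k-\theta^*$ and $s_k=\theta_k-\vartheta_k$, so that $\tth_k=x_k+s_k$. Sums without limits run over a window $k\le i<k+\Delta T$.

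\textbf{(i)} Let $\bar s_k=s_k-\frac12\psi_ke_k$. Then $x_{k+1}=x_k-\frac12\psi_ke_k$ and $s_{k+1}=(1-\beta)\bar s_k$. For $V_k=\|x_k\|^2+\|s_k\|^2$, we have
\begin{equation*}
  V_{k+1}-V_k=-e_k^2+\tfrac12\|\psi_k\|^2e_k^2-\beta(2-\beta)\|\bar s_k\|^2\le-\tfrac12e_k^2-\beta\|\bar s_k\|^2 .
\end{equation*}
Since $V_0=\|\tth_0\|^2$ and $\|\tth_k\|^2\le2V_k$, the first two claims follow.

Put $D=V_k-V_{k+\Delta T}$, so that $\sum e_i^2\le2D$ and $\sum\|\bar s_i\|^2\le\Delta T\,D$. The vector $v_i=x_i-s_i=x_{i+1}-\bar s_i$ satisfies $v_{i+1}=v_i+\beta\bar s_i$. Throughout the window, therefore,
\begin{equation*}
  \|v_i-v_k\|\le\beta\sum\|\bar s_i\|\le\sqrt D .
\end{equation*}
Also $v_i+2\bar s_i=\bar\theta_i-\theta^*$ and $\psi_i^\top(\bar\theta_i-\theta^*)=(1-\|\psi_i\|^2)e_i$. Hence $|\psi_i^\top v_k|\le|e_i|+2\|\bar s_i\|+\sqrt D$, and \eqref{eq:pe} gives
\begin{equation*}
  \sqrt a\,\|v_k\|\le\sqrt{2D}+3\sqrt{\Delta T\,D}\le\tfrac92\sqrt{\Delta T\,D}.
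\end{equation*}
Some $i$ in the window has $\|\bar s_i\|^2\le D$. For this $i$, using $a\le\Delta T$,
\begin{equation*}
  V_{k+\Delta T}\le V_{i+1}\le\|v_i+\bar s_i\|^2+\|\bar s_i\|^2\le\big(\|v_k\|+2\sqrt D\big)^2+D\le\frac{44\Delta T}{a}D .
\end{equation*}
Thus $V_k\ge(1+\frac{a}{44\Delta T})V_{k+\Delta T}$, which proves (i).

\textbf{(ii)} Let $\lambda=1-\beta$ and $\hat e_k=\psi_k^\top\tth_{k+1}=\psi_k^\top(x_k+\lambda s_k)$. Then $x_{k+1}=x_k-\gamma\psi_k\hat e_k$ and $s_{k+1}=\lambda s_k+\gamma\psi_k\hat e_k$, so
\begin{equation}
  \|x_{k+1}\|^2-\|s_{k+1}\|^2=\|x_k\|^2-\lambda^2\|s_k\|^2-2\gamma\hat e_k^2 .
  \label{eq:indef}
\end{equation}
Define $E_k=\sum_{i<k}\lambda^{k-1-i}\hat e_i^2$. Since $\lambda^{\Delta T}\le1/2$, \eqref{eq:pe} gives $\sum_{i<k}\lambda^{k-1-i}\psi_i\psi_i^\top\preceq2bI$. Applying the Cauchy--Schwarz inequality to $s_k=\gamma\sum_{i<k}\lambda^{k-1-i}\psi_i\hat e_i$, we get
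\begin{equation}
  \|s_k\|^2\le2b\gamma^2E_k=\tfrac14\gamma E_k .
  \label{eq:sE}
\end{equation}
Let $W_k=\|x_k\|^2-\|s_k\|^2+\gamma E_k=\|\tth_k\|^2-2\tth_k^\top s_k+\gamma E_k$. Then $W_0=\|\tth_0\|^2$, and \eqref{eq:sE} implies
\begin{equation}
  \tfrac34\|\tth_k\|^2\le\|x_k\|^2+3\|s_k\|^2\le W_k\le2\|\tth_k\|^2+\tfrac54\gamma E_k .
  \label{eq:W}
\end{equation}
From \eqref{eq:indef}, \eqref{eq:sE} and $E_{k+1}=\lambda E_k+\hat e_k^2$,
\begin{equation*}
  W_{k+1}-W_k\le2\beta\|s_k\|^2-\gamma\hat e_k^2-\beta\gamma E_k\le-\gamma\hat e_k^2-\tfrac12\beta\gamma E_k .
\end{equation*}

Put $D=W_k-W_{k+\Delta T}$. Then $\sum\hat e_i^2\le8bD$ and $\beta\gamma\sum E_i\le2D$. Since $E_i\ge\lambda^{i-k}E_k$, the latter gives $\gamma E_k\le4D$. With \eqref{eq:sE}, it also gives $(\beta\sum\|s_i\|)^2\le\beta\sum\|s_i\|^2\le D/2$. Now $\psi_i^\top\tth_k=\hat e_i+\beta\sum_{j=k}^i\psi_i^\top s_j$. Minkowski's inequality and both bounds in \eqref{eq:pe} yield
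\begin{equation}
  \sqrt a\,\|\tth_k\|\le\Big(\sum\hat e_i^2\Big)^{1/2}+\sqrt b\,\beta\sum\|s_i\|\le\frac5{\sqrt2}\sqrt{bD}.
  \label{eq:mink}
\end{equation}
By \eqref{eq:W}, $W_k\le25(b/a)D+5D\le30(b/a)D$. Thus $W_{k+\Delta T}\le(1-\frac a{30b})W_k$, which proves (ii).
\end{proof}

\begin{remark}
The two tuners gain in different ways. In \eqref{eq:na}, steering $\theta$ separates it from $\vartheta$, and the filter dissipates this difference even when the prediction errors are tiny. In \eqref{eq:hb}, the filter keeps the total variation of $\theta$ over a window small, so \eqref{eq:mink} replaces triangular truncation and the logarithm disappears. When $b<\Delta T/2$, the choice \eqref{eq:hyper} lies outside the range $\gamma\le\beta(2-\beta)/8$ of \cite{Cui}, and we make no stability claim for \eqref{eq:hb} outside $\PE$.
\end{remark}

\section{Main Result 3: Optimal Performance and Learning at Order $q$}
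\label{sec:order}

A third state allows both gains at once, and further states can shorten the learning time again. We use them to store the dominant directions of the Gramian by the Frequent Directions method of Liberty \cite{Liberty}, which has been applied to online learning in \cite{Luo}.

Let $3\le q\le n$. The tuner works on consecutive windows of $\Delta T$ samples. At the start of a window it sets $\vartheta=\theta_k$, $g=0$ and $Z=0\in\R^{(q-3)\times n}$. For each sample, it updates
\begin{equation}
  \theta\leftarrow\theta-\frac{\nabla L_k(\theta)}{\N_k},\qquad g\leftarrow g+\frac{\nabla L_k(\vartheta)}{\N_k}.
  \label{eq:q1}
\end{equation}
It also appends the row $\psi_k^\top$ to $Z$, computes the singular values $\varsigma_1\ge\dots\ge\varsigma_{q-2}$ and right singular vectors $u_1,\dots,u_{q-2}$ of the result, and replaces $Z$ by the matrix with rows
\begin{equation}
  \sqrt{\varsigma_i^2-\varsigma_{q-2}^2}\;u_i^\top,\qquad 1\le i\le q-3 .
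  \label{eq:q2}
\end{equation}
After the last sample of the window, it sets
\begin{equation}
  \theta\leftarrow\text{the point of }\ \vartheta+\spn\{\theta-\vartheta,\ g,\ \text{rows of }Z\}\ \text{ nearest to }\theta^* .
  \label{eq:q3}
\end{equation}

Step \eqref{eq:q3} does not require knowledge of $\theta^*$. Each spanning vector is a linear combination of regressors, so its inner product with $\theta^*$ is the same combination of outputs and can be carried along as one scalar. The same observation underlies Gearhart--Koshy acceleration of projection methods \cite{Gearhart,Rieger}. The stored vectors in Definition \ref{def:order} are $\vartheta-\theta_0$, $\theta-\vartheta$, $g$ and the rows of $Z$. The tuner has order $q$, keeps $O(qn)$ numbers, and uses neither $a$ nor $b$. Define
\begin{equation}
  b_q=\min\Big\{b,\frac{\Delta T}{q}\Big\}.
\end{equation}

\begin{theorem}
\label{theo:3}
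(i) Let $3\le q\le n$. For arbitrary regressors, the tuner \eqref{eq:q1}--\eqref{eq:q3} has nonincreasing $\|\tth_k\|$ and $\sum_ke_k^2\le\|\tth_0\|^2$. On $\PE$ it gives
\begin{equation*}
  \|\tth_k\|^2\le\Big(1+\frac{a}{3b_q}\Big)^{-\lfloor k/\Delta T\rfloor}\|\tth_0\|^2 .
\end{equation*}
(ii) Let Assumption \ref{as:main} hold and $1\le q\le n-3$. For every tuner of order $q$ and every $\theta_0\ne\theta^*$, there are regressors in $\PE$ such that, with $\ell=\lfloor\Delta T/2\rfloor$,
\begin{equation*}
  \|\tth_{j\ell}\|^2\ge\Big(1+\frac{120a}{b_q}\Big)^{-j}\|\tth_0\|^2\qquad\text{for all integers }j\ge0 .
\end{equation*}
\end{theorem}

Under Assumption \ref{as:main} and for $3\le q\le n-3$, the optimal learning time at order $q$ is therefore $b_q/a$ up to absolute constants. It is attained together with the smallest possible performance index.

\begin{proof}
\textbf{(i)} Each step \eqref{eq:q1} lowers $\|\theta-\theta^*\|^2$ by at least $e_k^2$. Step \eqref{eq:q3} cannot raise it, because the current $\theta$ is a candidate. This proves the first two claims.

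Let $G$ be the Gramian of one window, and let $R=G-Z^\top Z$ at its end. By \eqref{eq:q2}, each sample contributes $\varsigma_{q-2}^2\sum_{i=1}^{q-2}u_iu_i^\top$ to $R$. This matrix is positive semidefinite, and its norm is its trace divided by $q-2$. Hence $0\preceq R\preceq G$ and
\begin{equation*}
  \|R\|\le\min\Big\{b,\frac{\tr G}{q-2}\Big\}\le3b_q .
\end{equation*}
Let $x=\vartheta-\theta^*$, so that $g=Gx$, and let $x_+$ be the error after \eqref{eq:q3}. It is orthogonal to the span in \eqref{eq:q3}, which contains $x-x_+$. In particular $Zx_+=0$ and $x_+^\top Gx=0$, so that $x_+^\top Rx=0$. Therefore
\begin{equation*}
  a\|x_+\|^2\le x_+^\top Gx_+=x_+^\top Rx_+\le(x-x_+)^\top R(x-x_+)\le3b_q\big(\|x\|^2-\|x_+\|^2\big),
\end{equation*}
which proves (i).

\textbf{(ii)} Let $v=\theta^*-\theta_0$, and let $\delta_k$ be the distance from $v$ to $S_k$. Then $\|\tth_k\|\ge\delta_k$, with equality at $k=0$. Put $\omega_q=b_q/40$ and $\sigma^2=3a/\omega_q$. Assumption \ref{as:main} gives $b_q\ge C_0a$, so $\sigma\le1$ and $\omega_q\ge a$. To present a vector with \emph{weight} $w$ means to multiply it by $(w/\lceil3w\rceil)^{1/2}$ and use the result as $\psi_k$ for $\lceil3w\rceil$ samples. The vectors below have squared norm at most $2$, so $\|\psi_k\|<1$.

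We again use cycles of $\ell$ samples. At the start of a cycle, write the component of $v$ orthogonal to the stored span as $\delta z$, where $\|z\|=1$ and $\delta>0$. Choose an orthonormal basis $p_1,\dots,p_{n-1}$ of $z^\perp$. Present $p_1,\dots,p_{q+2}$ with weight $\omega_q$ and the others with weight $a$. The stored span $S$ still lies in $z^\perp$ and has dimension at most $q$. Hence there is a unit vector $u\in\spn\{p_1,\dots,p_{q+2}\}$ orthogonal to both $S$ and $v$. Present $u+\sigma z$ with weight $\omega_q$, and fill the cycle with zeros. This is possible because
\begin{equation*}
  (q+3)(3\omega_q+1)+n(3a+1)\le0.3\,\Delta T+5n\max\{1,a\}\le\ell .
\end{equation*}

At the end of the cycle, the stored span lies in $S+\spn\{u+\sigma z\}$, which is orthogonal to $z-\sigma u$. Since $v^\top(z-\sigma u)=\delta$, the new distance is at least $\delta/\sqrt{1+\sigma^2}$. This gives the stated bound.

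In the basis $(u,z)$, the Gramian of the cycle has the block
\begin{equation*}
  \omega_q\begin{bmatrix}2&\sigma\\ \sigma&\sigma^2\end{bmatrix},
\end{equation*}
with determinant $\omega_q^2\sigma^2$ and trace at most $3\omega_q$. Its eigenvalues lie in $[a,3\omega_q]$, and the remaining eigenvalues of the Gramian equal $\omega_q$ or $a$. As $3\omega_q\le b/3$, condition \eqref{eq:pe} follows as in Step 3 of the proof of Theorem \ref{theo:1}. This proves (ii).
\end{proof}

\begin{remark}
Some restriction on $q$ is needed in (ii). A tuner that stores $n$ linearly independent regressors identifies $\theta^*$ exactly within one window.
\end{remark}

\section{Comparison of the Rates}
\label{sec:compare}

Table \ref{tab:rates} evaluates the three theorems in two regimes. In the first, only a lower excitation bound is imposed, as in \cite{Cui}. In the second, the excitation is spread over all directions.

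\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Algorithm & Performance index & $a=\epsilon^2\Delta T,\ b=\Delta T$ & $b\le\Delta T/n,\ \kappa=b/a$\\
\hline
Best gradient law & at most $2$ & $\Delta T/\epsilon^2$ & $\kappa\,b\log^2n$\\
Best gradient law & unconstrained & $1/\epsilon^2$ & $\kappa\log n$\\
Modified NA \eqref{eq:na} & at most $2$ & $1/\epsilon^2$ & not determined\\
HB \eqref{eq:hb} & unconstrained & $1/\epsilon^2$ & $\kappa$\\
Tuner \eqref{eq:q1}--\eqref{eq:q3} & $1$ & $1/(q\epsilon^2)$ & $\kappa$\\
\hline
\end{tabular}
\caption{Worst-case learning times in windows, exact up to absolute constants, under Assumption \ref{as:main} and for $3\le q\le n-3$.}
\label{tab:rates}
\end{table}

For comparison, the decay exponent per window proved in \cite{Cui} is at most $\epsilon^2/(\gamma\Delta T)$, and the Lyapunov function used there bounds the cumulative squared error by a multiple of $\|\tth_0\|^2/\gamma$. The product of the resulting learning time and performance bound is at least of order $\Delta T/\epsilon^2$, as for gradient laws. The modified NA algorithm lowers this product to order $1/\epsilon^2$ with two states and one gradient per sample. The constants in our lower bounds are conservative, so these comparisons describe growth in $\Delta T$, $n$ and $q$ rather than the behavior of small examples.

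\section{Conclusion}
\label{sec:conclusion}

For noise-free data with exogenous, persistently exciting regressors, and under Assumption \ref{as:main}, gradient laws with a nonnegative scalar gain must trade performance against learning in the worst case. We have determined this trade-off up to absolute constants, and no causal rule for the gain avoids it. Linear tuners of order two already cross it. Tuners of order $3\le q\le n-3$ attain optimal performance together with the optimal learning time for their order. It remains open whether order two suffices for both when $b$ is much smaller than $\Delta T$, and how the picture changes with measurement noise or with regressors that have a shift structure.

\begin{thebibliography}{99}

\bibitem{Narendra} K.~S. Narendra and A.~M. Annaswamy, \emph{Stable Adaptive Systems}. Dover, 2005.

\bibitem{Goodwin} G.~C. Goodwin and K.~S. Sin, \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.

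\bibitem{Morse} A.~S. Morse, ``High-order parameter tuners for the adaptive control of linear and nonlinear systems,'' in \emph{Systems, Models and Feedback: Theory and Applications}. Birkh\"auser, 1992.

\bibitem{Polyak} B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, 1964.

\bibitem{Nesterov} Y.~Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol.~27, 1983.

\bibitem{Gaudio} J.~E. Gaudio, A.~M. Annaswamy, J.~M. Moreu, M.~A. Bolender, and T.~E. Gibson, ``Accelerated learning with robustness to adversarial regressors,'' arXiv:2005.01529, 2020.

\bibitem{Cui} Y.~Cui and A.~M. Annaswamy, ``Accelerated performance and accelerated learning with discrete-time high-order tuners,'' arXiv:2203.16438, 2022.

\bibitem{CuiTV} Y.~Cui and A.~M. Annaswamy, ``Discrete-time high order tuner with a time-varying learning rate,'' arXiv:2303.10250, 2023.

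\bibitem{Jin} Y.~Jin, X.~Zheng, and L.~Guo, ``Momentum LMS theory beyond stationarity: Stability, tracking, and regret,'' arXiv:2602.11995, 2026.

\bibitem{Sondhi} M.~M. Sondhi and D.~Mitra, ``New results on the performance of a well-known class of adaptive filters,'' \emph{Proc. IEEE}, vol.~64, 1976.

\bibitem{Weiss} A.~Weiss and D.~Mitra, ``Digital adaptive filters: Conditions for convergence, rates of convergence, effects of noise and errors arising from the implementation,'' \emph{IEEE Trans. Inform. Theory}, vol.~25, 1979.

\bibitem{Chitour} Y.~Chitour, P.~Mason, and D.~Prandi, ``Worst exponential decay rate for degenerate gradient flows subject to persistent excitation,'' arXiv:2006.02935, 2020.

\bibitem{Kwapien} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol.~34, 1970.

\bibitem{OswaldZhou} P.~Oswald and W.~Zhou, ``Convergence analysis for Kaczmarz-type methods in a Hilbert space framework,'' \emph{Linear Algebra Appl.}, vol.~478, 2015.

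\bibitem{Oswald} P.~Oswald, ``On the convergence rate of SOR: A worst case estimate,'' \emph{Computing}, vol.~52, 1994.

\bibitem{Kashin} B.~S. Kashin and A.~A. Saakyan, \emph{Orthogonal Series}. American Mathematical Society, 1989.

\bibitem{Landau} I.~D. Landau, R.~Lozano, M.~M'Saad, and A.~Karimi, \emph{Adaptive Control: Algorithms, Analysis and Applications}, 2nd~ed. Springer, 2011.

\bibitem{Liberty} E.~Liberty, ``Simple and deterministic matrix sketching,'' in \emph{Proc. ACM SIGKDD}, 2013.

\bibitem{Luo} H.~Luo, A.~Agarwal, N.~Cesa-Bianchi, and J.~Langford, ``Efficient second order online learning by sketching,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{Gearhart} W.~B. Gearhart and M.~Koshy, ``Acceleration schemes for the method of alternating projections,'' \emph{J. Comput. Appl. Math.}, vol.~26, 1989.

\bibitem{Rieger} J.~Rieger, ``Generalized Gearhart--Koshy acceleration for the Kaczmarz method,'' \emph{Math. Comp.}, vol.~92, 2023.

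\end{thebibliography}

\end{document}
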